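# UNREADABLE PAST ONE HALF: EXACT HIDING OF RECOVERABLE LATENT CODES AT ALMOST EVERY ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A noisy representation can determine its latent state while every low-order probe sees exactly nothing. We ask how high that order can be. For $m$ binary coordinates, random parity codes approach $m/2$ as the noise vanishes. No parity code does better, and neither does any code that corrects one error with certainty. We show that this barrier is not fundamental. For every small $\varepsilon>0$ we construct a nonlinear encoder that stores $\Omega(m)$ latent bits and is decodable in polynomial time from $\varepsilon^{O(1)}m$ adversarial errors, with exponentially small failure probability. Under every prior, any $(1-\varepsilon)m$ coordinates are exactly independent of the whole latent vector, and every interaction probe of that order has zero correlation with every target. The rate is $\varepsilon^{O(\log\log(1/\varepsilon))}$. Conversely, neither the rate nor the error fraction can exceed $\varepsilon^2$, up to a logarithm. The fraction of orders that must remain readable is therefore polynomially equivalent to the Bhattacharyya parameter of the channel. We also obtain constant-rate robust secret sharing with one-bit shares and perfect privacy against 99% of the parties. The main tool is a Boolean function that is close in $L_1$ both to a polynomial of low degree and to a function with only near-maximal degrees.

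## 1 INTRODUCTION

How much of a representation can be blind to what the representation contains? Anonymous (2027) distinguishes what a Bayes decoder recovers from what a restricted interface exposes, and computes the gap for noisy parity codes. A random parity code of rate $R$ below capacity is decodable, yet each latent bit is exactly unreadable up to order about $H_2^{-1}(R)\,m$, where $H_2$ is binary entropy. That work then trains encoders to raise the reveal order. It leaves open how far any encoder could raise it.

We consider three requirements together:

- **exact unreadability:** no local or interaction probe of order $r$ has any signal about any function of the latent vector;
- **robust recoverability:** the latent vector survives a constant rate of noise;
- **positive rate:** the number of latent bits is proportional to $m$.

There is an evident candidate answer, $r\approx m/2$. Random parity codes approach it for individual latent bits. A spectral argument shows that parity codes cannot pass it. The same argument covers nonlinear codes, provided that they always correct a single flipped coordinate.

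The true answer tends to $m$ as the noise decreases. Allowing the decoder an exponentially rare failure removes the barrier, with no relaxation of unreadability. Our contributions are:

- We construct efficient encoders that meet all three requirements at order $(1-\varepsilon)m$, with polynomial noise tolerance and nearly polynomial rate in $\varepsilon$ (Theorem 2).
- We prove a converse for arbitrary encoders (Theorem 3). Together, the two bounds determine the unavoidable readable fraction up to a power, for every binary-input channel (Corollary 1).
- We obtain robust binary secret sharing with long secrets and perfect privacy against any fixed fraction of the parties below one (Corollary 2).
- We introduce *parity masks*, the functions behind the construction, and bound their size (Theorem 4).

**Related work.** Order-one unreadability is the equal-means condition of linear concept erasure (Belrose et al., 2023). At higher orders it is bounded indistinguishability, which is dual to approximate degree (Bogdanov et al., 2016b; 2019).

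If small leakage is allowed, wiretap codes hide a long message from any fixed fraction of the coordinates (Ozarow & Wyner, 1984; Goldfeld et al., 2016; Lin et al., 2019). Those guarantees do not control interaction probes, which can add up exponentially many weak correlations. If both privacy and decoding are perfect, binary alphabets are severely restricted (Cascudo et al., 2013; Bogdanov et al., 2016a). In particular, a long secret cannot then be hidden from much more than half of the bits, even without noise (Friedman, 1992; Dodis et al., 2001). We keep privacy perfect and relax only decoding. Exponentially small error has a comparable effect on quantum codes (Crépeau et al., 2005).

The boundary $m/2$ also appears in uniform approximation on the cube (Ivanisvili et al., 2024). The closest analytic work is Heilman & Ivanisvili (2026), who disprove heat smoothing in $L_p$ for $p<2$ by iterating a constant-factor gain over $L_2$. Our argument also iterates such a gain. It must control both ends of the spectrum for a single function, and then do so for all characters of a long secret.

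## 2 ENCODERS, PROBE INTERFACES, AND EXACT UNREADABILITY

Write $\Omega_n=\{\pm1\}^n$ and $\chi_I(x)=\prod_{i\in I}x_i$. The symbol $\chi$ denotes the product of all coordinates of the cube in question. Norms and densities on $\Omega_n$ refer to the uniform measure, and $\log$ is natural.

An *encoder* is a family $(P_z)_{z\in\Omega_k}$ of probability laws on $\Omega_m$. Given a latent state $Z$ with any prior, draw $U\sim P_Z$. Pass its coordinates independently through a channel $W$, with distinct output densities $w_+$ and $w_-$, to obtain $Y$. A *parity encoder* has $Z$ uniform and each $U_j$ equal to a parity of $Z$.

We use the quantities of Anonymous (2027). Let $T=T(Z)$ have mean zero and variance one, and let $s=(w_+-w_-)/(w_++w_-)$ be the channel score. Then
$$\mathrm{Rec}(T;Y)=\|\mathbb E[T\mid Y]\|_{L_2},\qquad \mathrm{Loc}_r(T)=\max_{|O|\le r}\|\mathbb E[T\mid Y_O]\|_{L_2}.$$
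The quantity $\mathrm{Int}_r(T)$ is the largest correlation of $T$ with a unit-norm linear combination of the products $\prod_{j\in I}s(Y_j)$, $|I|\le r$.

**Definition 1 (Unreadable encoder).** An encoder is *$r$-unreadable* if $\mathbb E_{P_z}[\chi_I]$ does not depend on $z$ whenever $|I|\le r$.

**Proposition 1 (One condition for both interfaces).** *If an encoder is $r$-unreadable, then under every prior*
$$Z\perp Y_O\quad(|O|\le r),\qquad \mathrm{Loc}_r(T)=\mathrm{Int}_r(T)=0\quad\text{for every target }T.$$
*Conversely, under a prior of full support, the vanishing of either quantity for all targets implies $r$-unreadability.*

The definition protects the latent vector jointly. Hiding each latent bit separately is weaker, since every nonconstant coordinate of a parity code exposes some latent parity.

## 3 THE ONE-HALF BARRIER

**Theorem 1 (Two obstructions at one half).**

*(i) If an $r$-unreadable encoder has two laws whose supports are at Hamming distance at least $2$, then $r<m/2$.*

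*(ii) Consider a parity encoder over $\mathrm{BSC}(\rho)$, $0<\rho<1/2$. If a balanced binary target $B(Z)$ has Bayes error at most $\rho/2$, then $\mathrm{Loc}_{m/2}(B)>0$.*

The proof adapts the eigenvalue argument of Friedman (1992) and Dodis et al. (2001). By (ii), no choice of parity matrix passes one half, even for a single nonlinear target. By (i), any robust encoder that passes it must sometimes fail.

## 4 EXACT HIDING LAWS

**Theorem 2 (Recoverable, yet unreadable at almost every order).** *There is an absolute constant $C$ with the following property. For every $0<\varepsilon\le1/16$ there is $\gamma>0$ such that, for all large $m$, some encoder and decoder satisfy:*

*(i) the encoder is $(1-\varepsilon)m$-unreadable;*

*(ii) it stores $k\ge\varepsilon^{C\log\log(1/\varepsilon)}\,m$ latent bits;*

*(iii) for every $z$, with probability at least $1-e^{-\gamma m}$ over $U\sim P_z$, every word within Hamming distance $\varepsilon^Cm$ of $U$ decodes to $z$;*

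*(iv) for fixed $\varepsilon$, encoding and decoding take polynomial time, given a binary matrix that can be chosen uniformly at random with failure probability $e^{-\Omega(m)}$. Encoding uses $O(m)$ fair random bits.*

To state the converse, let $\mathrm{Bh}(W)=\int\sqrt{w_+w_-}$ be the Bhattacharyya parameter. For $\mathrm{BSC}(\rho)$ it equals $2\sqrt{\rho(1-\rho)}$.

**Theorem 3 (Universal converse).** *Let $\zeta>0$. If an encoder is $(1-\mathrm{Bh}(W)+\zeta)m$-unreadable, then for all $z,z'$,*
$$\mathrm{TV}\big(\mathcal L(Y\mid Z=z),\mathcal L(Y\mid Z=z')\big)\le2e^{-\zeta^2m/4}.$$
*Consequently, fix $\varepsilon\in(0,1)$ and suppose that $(1-\varepsilon)m$-unreadable encoders with $k\ge1$ correct $\rho m$ errors with vanishing failure probability. Then*
$$\rho\le\varepsilon^2/2,\qquad k/m\le H_2(\varepsilon^2/2)+o(1).$$

Noiseless wiretap codes reach rate $\varepsilon$ when leakage is merely small. Exact unreadability therefore has a real price, and Theorem 2 shows that the price is nearly polynomial.

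Let $\alpha_{\max}(W)$ be the supremum of those $\alpha$ for which there are $\alpha m$-unreadable encoders of positive rate and vanishing block error over $W$.

**Corollary 1 (Polynomial hiding law).** *For every informative binary-input channel,*
$$\mathrm{Bh}(W)\ \le\ 1-\alpha_{\max}(W)\ \le\ 16\,\mathrm{Bh}(W)^{1/C}.$$

This includes continuous observations $Y=U+\sigma\xi$ with standard Gaussian $\xi$, for which $\mathrm{Bh}(W)=e^{-1/(2\sigma^2)}$. There, the conditional mean given $U$ of a degree-$r$ polynomial in $Y$ is a degree-$r$ polynomial in $U$. Such probes therefore remain uncorrelated with every target after any linear mixing of the representation.

Reading coordinates as shares, and filling in missing shares arbitrarily, gives a restatement of Theorem 2.

**Corollary 2 (Perfect privacy with one-bit shares).** *For every $0<\varepsilon\le1/16$, a secret of $\Omega_\varepsilon(m)$ bits can be shared among $m$ parties, one bit each, with perfect privacy against any $(1-\varepsilon)m$ of them. Except with probability $e^{-\Omega_\varepsilon(m)}$, it is reconstructed in polynomial time even if $\varepsilon^Cm$ shares are missing or corrupted.*

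## 5 PARITY MASKS: LOW DEGREE AND HIGH DEGREE AT ONCE

An encoder is $r$-unreadable exactly when the differences of its densities have no Fourier coefficients up to level $r$. Multiplication by $\chi$ reverses the levels, so these differences are $\chi$ times polynomials of degree below $m-r$. Theorem 1 restricts such polynomials through their $L_2$ norms. Decoding depends on probability mass, so the relevant norm is $L_1$. For $f:\Omega_n\to\mathbb C$, define
$$\mathrm{err}_d(f)=\min\{\|f-g\|_1:\deg g\le d\}.$$

**Definition 2 (Parity mask).** A function $f$ on $\Omega_n$ with $|f|\equiv1$ is a *mask of type* $(a,b;\eta)$ if
$$\mathrm{err}_{an}(f)\le\eta,\qquad \mathrm{err}_{bn}(\chi f)\le\eta.$$
It is *Boolean* if its values are $\pm1$.

In $L_2$, orthogonality would forbid $a+b<1$ with small $\eta$.

### 5.1 A FIRST EXAMPLE

**Example 1 (Hamming weight modulo four).** Let $f(x)=\exp(\frac{i\pi}4\sum_jx_j)$. Its Fourier weight concentrates at level $n/2$. Its square root $\exp(\frac{i\pi}8\sum_jx_j)$ concentrates at level $n\sin^2(\pi/8)<0.147n$. Truncating the square root and squaring gives an $L_1$ approximation of $f$ of degree $0.3n$. Since $\chi f=i^n\bar f$, the function $f$ has type $(0.3,0.3;o(1))$.

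### 5.2 THE THREE INGREDIENTS

**Theorem 4 (Small masks).** *For every $0<b\le1/16$ there is a Boolean mask of type $(b,b;b)$ on at most $b^{-O(\log\log(1/b))}$ variables.*

Random translates of a mask will define the latent bits. In any nonempty product of these bits, one factor is approximated at high degree and the others at low degree. The whole product is then close to a function with only high degrees.

For noise tolerance we need checks that detect flips at little cost in degree. For $\lambda>0$, define the norm
$$\|f\|_{(\lambda)}=\min\Big\{\sum_{d=0}^ne^{\lambda d}\|f_d\|_1:\ f=\sum_{d=0}^nf_d,\ \deg f_d\le d\Big\}.$$
Let $\mathrm{NS}_\tau(u)$ be the probability that $u$ changes when each coordinate of a uniform input is flipped independently with probability $\tau$.

**Proposition 2 (Sensitive checks of low degree).** *There are absolute constants $0<c<1\le C_0$ such that, for every $0<\tau\le1/2$, some balanced Boolean function $u_\tau$ and some $\lambda_\tau>0$ satisfy*
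$$\|u_\tau\|_{(\lambda_\tau)}\le e^2,\qquad 1/\lambda_\tau\le C_0\tau^{c-1},\qquad \mathrm{NS}_{\tau'}(u_\tau)\ge\tfrac18\quad(\tau\le\tau'\le\tfrac12).$$

A parity check with this sensitivity has degree $\Omega(1/\tau)$. The saving of $\tau^c$ makes the total degree of checks at all scales summable.

**Proposition 3 (Inner encoder).** *Let $\varepsilon>0$ be sufficiently small, $t=\lceil2/\varepsilon\rceil$, and $\delta=\varepsilon^{8/c}$. For some $n\le\varepsilon^{-O(\log\log(1/\varepsilon))}$, there are a $(1-\varepsilon)n$-unreadable encoder $(Q_z)_{z\in\Omega_t}$ on $\Omega_n$ and sets $\mathcal C_z\subseteq\Omega_n$ such that*
$$Q_z(\mathcal C_z)\ge1-\varepsilon^4,\qquad \mathrm{dist}(\mathcal C_z,\mathcal C_{z'})>\delta n\quad(z\ne z').$$
*All probabilities $Q_z(x)$ are dyadic rationals.*

The inner encoder hides many bits jointly, so it can carry a symbol of a large alphabet. Linear codes over large alphabets do not face the one-half barrier, and concatenation gives Theorem 2.

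## 6 CONCLUSION

A representation can be efficiently and robustly decodable at positive rate while any 99% of its coordinates are exactly independent of its entire content. The threshold one half comes from parity structure or from zero-error decoding. The general limit is governed, up to a power, by the Bhattacharyya parameter.

We have not determined that power. Our constant $C$ is large, and we do not know whether the $\log\log$ factor in the rate exponent is needed. For interaction probes the guarantee is zero population correlation, which does not cover thresholded polynomials. For local probes it is independence, which covers every classifier.

## A PROOFS FOR THE INTERFACES, THE BARRIER, AND THE CONVERSE

**Proof of Proposition 1.** The moments $\mathbb E[\chi_I(U)\mid Z]$, $I\subseteq O$, determine the conditional law of $U_O$, and hence that of $Y_O$. This gives the independence.

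Put $\kappa=\frac12\int s^2(w_++w_-)>0$. Then $\mathbb E[s(Y_j)\mid U_j]=\kappa U_j$, so
$$\mathbb E\Big[T\prod_{j\in I}s(Y_j)\Big]=\kappa^{|I|}\,\mathbb E\big[T\,\mathbb E[\chi_I(U)\mid Z]\big].$$
This vanishes for all centered $T$ exactly when $\mathbb E[\chi_I(U)\mid Z]$ is almost surely constant. The product on the left belongs to both interfaces when $|I|\le r$, which proves the remaining claims. □

**Proof of Theorem 1.** Let $x^j$ be $x$ with coordinate $j$ flipped. For real $\psi\ne0$,
$$\sum_j\mathbb E_x[\psi(x)\psi(x^j)]=\sum_I(m-2|I|)\,\widehat\psi(I)^2.$$
If the left side is nonnegative, then $\widehat\psi(I)\neq0$ for some $|I|\le m/2$.

For (i), take $\psi$ to be the difference of the two densities. Then $\psi(x)\psi(x^j)\ge0$ pointwise.

For (ii), $U$ is uniform on a subgroup $\mathcal C\subseteq\Omega_m$. Put $\psi(x)=\mathbb E[B\mid U=x]$ on $\mathcal C$ and $\psi=0$ elsewhere. The error assumption gives $\psi\ne0$. If flipping $j$ does not preserve $\mathcal C$, the $j$th term is zero.

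Otherwise, reveal to the decoder all coordinates of $U$ except the $j$th. Let $X$ be $U$ with $U_j$ replaced by $Y_j$. Then $X$ is uniform on $\mathcal C$, and the posterior mean of $B$ is $(1-\rho)\psi(X)+\rho\psi(X^j)$. Hence
$$1-\rho\le\mathbb E\big|(1-\rho)\psi(X)+\rho\psi(X^j)\big|\le1-\rho+\rho\,\mathbb E[\psi(X)\psi(X^j)].$$
The first inequality is the error assumption. The second holds pointwise at the corners of $[-1,1]^2$, and so throughout by separate convexity. Every term is therefore nonnegative, and $B$ correlates with some $\chi_I(U)$ with $|I|\le m/2$. It then correlates with $\chi_I(Y)$. □

**Proof of Theorem 3.** The argument is a channel version of oracle interrogation (van Dam, 1998), viewed through the polynomial method (Beals et al., 2001).

Write $\sqrt{w_u}=\phi_0+u\phi_1$ for $u=\pm1$. The functions $\phi_0,\phi_1$ are orthogonal, with squared norms $(1+\mathrm{Bh}(W))/2$ and $(1-\mathrm{Bh}(W))/2$. For $u\in\Omega_m$, the square root of the output density has the orthogonal expansion
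$$h_u(y)=\sum_{I\subseteq[m]}\chi_I(u)\prod_{j\in I}\phi_1(y_j)\prod_{j\notin I}\phi_0(y_j).$$
Let $r=(1-\mathrm{Bh}(W)+\zeta)m$, and let $\tilde h_u$ keep the terms with $|I|\le r/2$. The discarded squared norm is a binomial tail, so Hoeffding's inequality gives $\|h_u-\tilde h_u\|_2\le e^{-\zeta^2m/4}$. By Cauchy–Schwarz, $\|h_u^2-\tilde h_u^2\|_1\le2e^{-\zeta^2m/4}$. The function $\tilde h_u(y)^2$ has degree at most $r$ in $u$, so its average under $P_z$ does not depend on $z$. The total variation bound follows.

For the consequences, take $W=\mathrm{BSC}(\varepsilon^2/2)$. It has $\mathrm{Bh}(W)>\varepsilon$, so its output is asymptotically independent of $Z$. If $\rho>\varepsilon^2/2$, the decoder would nevertheless succeed on this channel, a contradiction. For uniform $Z$, continuity of entropy gives $H(Z\mid Y)\ge k-o(k)-1$. Fano's inequality gives
$$H(Z\mid Y)\le H(U\mid Y)+H(Z\mid U)\le mH_2(\varepsilon^2/2)+o(k)+1.$$
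Comparing the two bounds proves the claim. □

## B APPROXIMATION TOOLS AND EXISTENCE OF MASKS

We use standard Fourier facts from O'Donnell (2014). The symbol $\otimes$ denotes a product on disjoint variables. If $\|f_j\|_1\le1$ and $\mathrm{err}_{d_j}(f_j)\le\eta_j$, with $\sum_j\eta_j\le1$, then multiplying the approximants gives
$$\mathrm{err}_{\sum_jd_j}\Big(\bigotimes_jf_j\Big)\le\prod_j(1+\eta_j)-1\le2\sum_j\eta_j.\tag{1}$$
The next lemma reduces error by discarding only terms with many bad factors, as in direct product theorems for approximate degree (Sherstov, 2012).

**Lemma 1 (Weighted norm and amplification).**

*(a) $\|f\|_1\le\|f\|_{(\lambda)}\le e^{\lambda\deg f}\|f\|_1$ and $\mathrm{err}_d(f)\le e^{-\lambda d}\|f\|_{(\lambda)}$.*

*(b) $\|f\otimes g\|_{(\lambda)}\le\|f\|_{(\lambda)}\|g\|_{(\lambda)}$.*

*(c) If $f$ has type $(a,b;\eta)$ with $\eta\le a\le b\le1$, then $f^{\otimes J}$ has type $(6a,6b;e^{-aJ})$.*

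*Proof.* The first claim in (a) is immediate. For the second, discard the terms of index above $d$ in an optimal decomposition. For (b), multiply decompositions. For (c), split $f$ into its approximant and a remainder to get
$$\|f\|_{(1/n)}\le e^a(1+a)+ea\le e^{5a}.$$
Parts (a) and (b) give $\mathrm{err}_{6aJn}(f^{\otimes J})\le e^{-aJ}$. The same argument applies to $\chi f$, with $b$ in place of $a$. □

A *random fold* is a map $\Sigma:\Omega_n\to\Omega_D$ of the form $(\Sigma x)_j=\sigma_jx_{\iota(j)}$. Here the $\sigma_j$ are independent uniform signs, independent of the map $\iota$. The fold is *fully random* if the $\iota(j)$ are also independent and uniform in $[n]$.

**Lemma 2 (Folding).** *For a random fold, $\mathbb E\,\mathrm{err}_d(H\circ\Sigma)\le\mathrm{err}_d(H)$. For a fully random fold and $x,x'$ at distance $\tau n$, the pair $(\Sigma x,\Sigma x')$ is distributed as a uniform point and its $\tau$-noisy copy.*

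*Proof.* Composition with $\Sigma$ does not increase degree, and $\Sigma x$ is uniform for each fixed $x$. This gives the first claim. For the second, $\Sigma x$ is uniform given $\iota$, and the two images differ at $j$ exactly when $x$ and $x'$ differ at $\iota(j)$. □

**Lemma 3 (Halving the angle).** *Fix $0<|\theta|\le1/2$. As $n\to\infty$, the function $F_\theta(x)=\exp(i\theta\sum_{j\le n}x_j)$ has type $(\theta^2,1-|\theta|/2;o(1))$.*

*Proof.* Let $\vartheta$ be real and $\beta>1-\cos\vartheta=2\sin^2(\vartheta/2)$. The function
$$h=F_{\vartheta/2}=\prod_j\big(\cos(\vartheta/2)+ix_j\sin(\vartheta/2)\big)$$
distributes its Fourier weight over levels as $\mathrm{Bin}(n,\sin^2(\vartheta/2))$. Its truncation $\tilde h$ to degree $\beta n/2$ therefore satisfies $\|h-\tilde h\|_2\to0$. Thus
$$\mathrm{err}_{\beta n}(F_\vartheta)\le\|h^2-\tilde h^2\|_1\le2\|h-\tilde h\|_2\to0.$$
By conjugation, assume $\theta>0$. Then $\chi F_\theta=i^nF_{\theta-\pi/2}$. Apply the bound with $\vartheta=\theta$ and with $\vartheta=\theta-\pi/2$, using $1-\cos\theta<\theta^2$ and $1-\sin\theta<1-\theta/2$. □

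For $F$ on $\Omega_n$ and $G$ on $\Omega_N$, define a function of $N$ blocks $x_1,\dots,x_N\in\Omega_n$ by
$$(F\star G)(x_1,\dots,x_N)=G\big(\chi(x_1),\dots,\chi(x_N)\big)\prod_{i=1}^NF(x_i).$$

**Lemma 4 (Composition).** *If $F$ has type $(a,b;\eta)$ with $a\le b$, and $G$ has type $(a',b';\eta')$, then $F\star G$ has type*
$$\big(a+(b-a)a',\ a+(b-a)b';\ (1+\eta')(1+2\eta)^N-1\big).$$

*Proof.* Let $g_0,g_1$ be the approximants of $F,\chi F$. Define linear maps $A,\tilde A:L_1(\Omega_1)\to L_1(\Omega_n)$ on the basis $1,y$ by
$$A1=F,\quad Ay=\chi F,\qquad \tilde A1=g_0,\quad\tilde Ay=g_1.$$
The map $A$ is an isometry. Also $\|A-\tilde A\|\le2\eta$, because Fourier coefficients are bounded by the $L_1$ norm. By Fubini, operator norms on $L_1$ are submultiplicative under tensor products. Hence $\|A^{\otimes N}-\tilde A^{\otimes N}\|\le(1+2\eta)^N-1$.

Let $\tilde G$ be the approximant of $G$. The distance from $F\star G=A^{\otimes N}G$ to $\tilde A^{\otimes N}\tilde G$ is at most
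$$\eta'+(1+\eta')\big((1+2\eta)^N-1\big),$$
which is the stated error. A monomial of degree $d\le a'N$ is mapped to a polynomial of degree at most $dbn+(N-d)an$. This proves the first half. The second follows from $\chi\cdot(F\star G)=F\star(\chi G)$. □

**Lemma 5 (Boolean masks exist).** *For all $b,\eta\in(0,1)$ there are Boolean masks of type $(b,b;\eta)$ on arbitrarily many variables.*

*Proof.* Fix a finite set $\Theta$ of nonzero angles with $|\theta|\le b/4$. If $\varphi$ is a real function, then $F_\theta\star e^{i\theta\varphi}=e^{i\theta\varphi'}$ for a real function $\varphi'$ that does not depend on $\theta$.

Start from $\varphi=0$, which gives type $(1,1;0)$, and apply this operation $j$ times. By Lemmas 3 and 4, each step replaces both degree parameters $\beta$ by at most $\theta^2+(1-|\theta|/2)\beta$. The added error can be made arbitrarily small for all $\theta\in\Theta$, by choosing the new block length large. After $j$ steps the parameters are at most
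$$2|\theta|+(1-|\theta|/2)^j,$$
which is at most $b$ for large $j$. So for every $\eta'>0$ there is a single $\varphi$, on arbitrarily many variables, such that $e^{i\theta\varphi}$ has type $(b,b;\eta')$ for all $\theta\in\Theta$.

Let $q(y)=\mathrm{sign}(\cos y)$, with $\mathrm{sign}(0)=1$. It has mean zero, so some $p(y)=\sum_{1\le|l|\le L}c_le^{ily}$ satisfies $\frac1{2\pi}\int_0^{2\pi}|q-p|\le\eta/2$. Put $\theta_0=b/(4L)$. Apply the preceding construction with $\Theta=\{l\theta_0:1\le|l|\le L\}$ and $\eta'\sum_l|c_l|\le\eta/2$.

By averaging over $y_0$, some $f=q(\theta_0\varphi+y_0)$ is within $\eta/2$ in $L_1$ of $p(\theta_0\varphi+y_0)$. Approximating this last function term by term, with or without the factor $\chi$, proves the lemma. □

## C SENSITIVE CHECKS AND SMALL MASKS

**Proof of Proposition 2.** Take a Boolean mask $f$ of type $(\frac1{96},\frac1{96};e^{-48})$ on $n\ge96$ variables. One of $f,\chi f$ has at least half of its Fourier weight on levels $\ge n/2$. Multiply that function by a fresh variable. This gives a balanced Boolean $G$ on $N=n+1$ variables, with at least half of its weight on levels $\ge N/2$. It has an approximant $\tilde G$ with
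$$\deg\tilde G\le N/48,\qquad\|G-\tilde G\|_1\le e^{-48}.$$

For a large absolute integer $J$, put $\Lambda=NJ/8$. Starting from $u_0=x_1$, define
$$v=u_j^{\otimes J},\qquad u_{j+1}=G[v].$$
Here $Q[v]$ denotes the multilinear polynomial $Q$ evaluated on $N$ copies of $v$ on disjoint variables. Every $u_j$ is balanced and Boolean.

*Degree.* We claim that $\|u_j\|_{(\lambda_j)}\le e^2$ for $\lambda_j=(2/\Lambda)^j$. This holds for $j=0$. Assume it for $j$, and put $D=3J/\lambda_j$ and $\lambda=\lambda_{j+1}=48/(ND)$.

By Lemma 1, $\|v\|_{(\lambda_j)}\le e^{2J}$. Split an optimal decomposition at index $D$ to write $v=v_0+v_1$ with $\deg v_0\le D$. Since $\lambda D\le1$,
$$\|v_1\|_{(\lambda)}\le e^{-(\lambda_j-\lambda)D}e^{2J}\le e^{1-J},\qquad\|v_0\|_{(\lambda)}\le2e.$$
Expanding monomials and using Lemma 1(b), we obtain
$$\|Q[v]-Q[v_0]\|_{(\lambda)}=O(e^{-J})\qquad(Q=G,\tilde G),$$
where the constant depends only on $G$ and $\tilde G$. The copies of $v$ are independent uniform signs. Therefore
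$$\|\tilde G[v_0]\|_1\le1+e^{-48}+O(e^{-J}),\qquad\|(G-\tilde G)[v_0]\|_1\le e^{-48}+O(e^{-J}).$$
These two functions have degrees at most $1/\lambda$ and $48/\lambda$. It follows that
$$\|u_{j+1}\|_{(\lambda)}\le e(1+e^{-48})+1+O(e^{-J})\le e^2$$
for a choice of $J$ that does not depend on $j$.

*Sensitivity.* Fix $\tau'\le1/2$ and put $\nu_j=2\,\mathrm{NS}_{\tau'}(u_j)\in[0,1]$. Then $\nu_0=2\tau'$, and
$$1-\nu_{j+1}=\sum_I\widehat G(I)^2(1-\nu_j)^{J|I|}\le\tfrac12+\tfrac12e^{-4\Lambda\nu_j}.$$
Since $1-e^{-y}\ge\frac12\min(1,y)$, we get $\nu_{j+1}\ge\min(\frac14,\Lambda\nu_j)$. Take $u_\tau=u_j$ and $\lambda_\tau=\lambda_j$ with $j=\lceil\log_\Lambda(1/\tau)\rceil$. The proposition holds with $c=\log_\Lambda2$ and $C_0=\Lambda$. □

**Lemma 6 (Squaring the mask parameter).** *There is an absolute $K$ such that the following holds for all sufficiently small $b$. If a Boolean mask of type $(b,b;b)$ exists on $n$ variables, then one of type $(b',b';b')$ exists on at most $n^2b^{-K}\log(2n)$ variables, where $b'=Kb^2\log(1/b)$.*

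*Proof.* Put $N=\lceil b^{-2/c}\rceil$, and choose $t=O(\log(1/b))$ with $2N(7/8)^t\le b^4/16$. Apply Lemma 1(c) with $J=\lceil4tN/b\rceil$. This gives a Boolean mask $f$ of type $(6b,6b;e^{-4tN})$ on $n_1=Jn\le nb^{-O(1)}$ variables.

*Step 1: bits whose products have high degree.* Let $\Phi_j(x)=f(\sigma_jx)$, $j\in[t]$, for independent uniform $\sigma_j\in\Omega_{n_1}$, with multiplication taken coordinatewise. Write $\Phi_\xi=\prod_{j\in\xi}\Phi_j$.

For nonempty $\xi\subseteq[t]$, the function $\chi\Phi_\xi$ is, up to sign, a random fold of $(\chi f)\otimes f^{\otimes(|\xi|-1)}$. Apply (1) and Lemma 2, and sum over $\xi$. Some choice of the shifts then satisfies
$$\mathrm{err}_{6tbn_1}(\chi\Phi_\xi)\le2^t\cdot2t\,e^{-4tN}\le e^{-2tN}\qquad\text{for all }\xi\ne\emptyset.\tag{2}$$
Since $6tb<1$, the approximants are orthogonal to $\chi$. Hence $|\mathbb E\Phi_\xi|\le e^{-2tN}$. For independent uniform blocks $x_1,\dots,x_N$, the $t\times N$ array $\mathbf\Phi=(\Phi_j(x_i))$ therefore has density at most $(1+2^te^{-2tN})^N\le2$.

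*Step 2: a function of low degree that involves every column.* Let $u=u_{1/N}$. Put $v_j=u\circ\Sigma_j$, $j\in[t]$, for independent fully random folds defined on $\Omega_N$. Let $V=\bigotimes_jv_j$ be the function of a $t\times N$ array in which $v_j$ reads row $j$.

By Proposition 2 and Lemmas 1 and 2, $\mathbb E\,\mathrm{err}_d(V)\le e^{-t}$ for $d=3C_0tb^2N$. Let $V''$ be the part of the Fourier expansion of $V$ whose monomials miss some column, and let $V'=V-V''$. Each influence $\mathrm{Inf}_i(v_j)$ has expectation $\mathrm{NS}_{1/N}(u)\ge1/8$, so
$$\mathbb E\|V''\|_2^2\le\sum_{i=1}^N\mathbb E\prod_{j=1}^t\big(1-\mathrm{Inf}_i(v_j)\big)\le N(7/8)^t.$$
We can therefore fix the folds so that $\mathrm{err}_d(V)\le2e^{-t}$ and $\|V''\|_2\le b^2/4$.

*Step 3: an asymmetric mask.* Put $F=V(\mathbf\Phi)$, a Boolean function of $Nn_1$ variables. Each entry of $\mathbf\Phi$ has degree at most $n_1$. The density bound gives
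$$\mathrm{err}_{dn_1}(F)\le4e^{-t}\le b^2,\qquad\|V''(\mathbf\Phi)\|_1\le b^2/2.$$
The function $\chi V'(\mathbf\Phi)$ is a combination of at most $2^{tN}$ products $\prod_i(\chi\Phi_{\xi_i})(x_i)$. Every $\xi_i$ is nonempty, and every coefficient has modulus at most one. By (1) and (2), this function is within $2^{tN}\cdot2Ne^{-2tN}\le b^2/2$ of a polynomial of degree $6tbNn_1$. Thus $F$ has type $(3C_0tb^2,6tb;b^2)$.

*Step 4: composition.* Apply Lemma 1(c) to $F$ with $J'=\lceil b^{-2}\log(n_1/b^2)\rceil$. The result $F'$ has type $(18C_0tb^2,36tb;b^2/n_1)$. By Lemma 4, the Boolean mask $F'\star f$ has both degree parameters at most $(18C_0+216)tb^2$, and error at most $4b^2$. It has $J'Nn_1^2\le n^2b^{-O(1)}\log(2n)$ variables. □

**Proof of Theorem 4.** Fix a sufficiently small absolute $b_0$. Take a mask of type $(b_0,b_0;b_0)$ from Lemma 5 and iterate Lemma 6, obtaining parameters $b_j$ and sizes $n_j$.

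The numbers $B_j=\log(1/b_j)$ satisfy $B_{j+1}=2B_j-\log(KB_j)$. They increase and satisfy $B_j\le2^jB_0$. Hence
$$2^{-j}B_j\ge B_0-\sum_{i\ge0}2^{-i-1}\log(2^iKB_0)\ge B_0/2.$$
The numbers $\ell_j=\log n_j$ satisfy
$$\ell_{j+1}\le2\ell_j+2^jKB_0+\log(1+\ell_j).$$
This first gives $\ell_j=O(3^j)$. Substituting that bound into the logarithm gives $\ell_{j+1}\le2\ell_j+O(2^j)$, so $\ell_j=O((j+1)2^j)$. The least $j$ with $b_j\le b$ has $2^j=O(\log(1/b))$, which proves the theorem. □

## D CONSTRUCTION OF THE ENCODERS

**Proof of Proposition 3.** Put $M=\lceil\varepsilon^{-2}\rceil$. Apply Theorem 4 with $b=\varepsilon/(24t)$, and then Lemma 1(c) with $J=\lceil M/b\rceil$. This gives a Boolean mask $f$ of type
$$\big(\varepsilon/(4t),\ \varepsilon/(4t);\ e^{-M}\big)$$
on $n\le\varepsilon^{-O(\log\log(1/\varepsilon))}$ variables.

*Step 1: a nonlinear code.* Let $h$ range over the powers of two in $[1,\delta n]$, a range that may be empty. Define
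$$L_h=\lceil h\log(en/h)\rceil,\qquad H_h=(1+u_{h/n})^{\otimes ML_h},\qquad H=\bigotimes_hH_h.$$
Each $H_h$ is nonnegative and has mean one. Since $\|1+u_\tau\|_{(\lambda_\tau)}\le e^3$, Lemma 1 approximates $H_h$ with error $e^{-ML_h}$ at degree $4ML_h/\lambda_{h/n}$. These errors sum to at most $2e^{-M}$. The degrees sum to at most
$$8C_0Mn\sum_h(h/n)^c\log(en/h)=O(M\delta^{c/2}n)=O(\varepsilon^2n)\le\varepsilon n/4.$$

Put $\omega=H\circ\Sigma$ for a fully random fold defined on $\Omega_n$. Let $\mathcal C$ be the support of $\omega$, that is, the set of words on which every check equals $+1$. Note that $\mathbb E\|\omega\|_1=1$.

*Step 2: few codewords have a close neighbor.* Let $\mathcal B$ consist of the points of $\mathcal C$ within distance $\delta n$ of another point of $\mathcal C$. Suppose that $x,x'$ are at a distance in $[h,2h)$. By Lemma 2, a check of scale $h$ that accepts $x$ also accepts $x'$ with probability at most $7/8$. The checks are independent, so
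$$\mathbb E\big[\omega(x)\mathbf 1\{x'\in\mathcal C\}\big]\le(7/8)^{ML_h}\le e^{-ML_h/8}.$$
For each $x$ there are at most $(en/2h)^{2h}\le e^{2L_h}$ such points $x'$. Since $L_h\ge h$, summing over scales gives
$$\mathbb E\|\omega\mathbf 1_{\mathcal B}\|_1\le2e^{2-M/8}.\tag{3}$$

*Step 3: the latent bits.* Let $\Phi_j(x)=f(\sigma_jx)$, $j\in[t]$, for fresh independent uniform shifts. Write $\Phi=(\Phi_1,\dots,\Phi_t)$ and $\Phi_\xi=\prod_{j\in\xi}\Phi_j$. For nonempty $\xi$, the function $\chi\omega\Phi_\xi$ is, up to sign, a random fold of $H\otimes(\chi f)\otimes f^{\otimes(|\xi|-1)}$. By (1) and Lemma 2,
$$\mathbb E\,\mathrm{err}_{\varepsilon n/2}(\chi\omega\Phi_\xi)\le2(t+2)e^{-M}.\tag{4}$$
Take a best approximant, which may be chosen real, and multiply it by $\chi$. This gives
$$\omega\Phi_\xi=\psi_\xi+e_\xi,$$
where $\psi_\xi$ has Fourier support on levels $\ge(1-\varepsilon/2)n$, and $\|e_\xi\|_1$ is the approximation error in (4). Define
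$$\mathcal E=2^t\|\omega\mathbf 1_{\mathcal B}\|_1+2\sum_{\xi\ne\emptyset}\|e_\xi\|_1.$$
We have $t=O(1/\varepsilon)$ and $M\ge\varepsilon^{-2}$. So (3) and (4) give $\mathbb E\mathcal E<\frac12\varepsilon^4\,\mathbb E\|\omega\|_1$ for small $\varepsilon$. Fix an outcome with
$$\mathcal E<\tfrac12\varepsilon^4\|\omega\|_1.$$
In particular, $\omega\ne0$.

*Step 4: exact cancellation.* We cancel the errors by adding a small amount of mass, in the spirit of Alon et al. (2003). Let $\mathcal N=\|\omega\|_1+\sum_{\xi\ne\emptyset}\|e_\xi\|_1$. For $z\in\Omega_t$, define $q_z$ by
$$\mathcal Nq_z=2^t\omega\,\mathbf 1\{\Phi=z\}+\sum_{\xi\ne\emptyset}\big(|e_\xi|-\chi_\xi(z)e_\xi\big).\tag{5}$$
Every term is nonnegative. Since $2^t\mathbf 1\{\Phi=z\}=\sum_\xi\chi_\xi(z)\Phi_\xi$, we also have
$$\mathcal Nq_z=\omega+\sum_{\xi\ne\emptyset}|e_\xi|+\sum_{\xi\ne\emptyset}\chi_\xi(z)\psi_\xi.$$
Thus $q_z$ is a probability density, and its Fourier coefficients up to level $(1-\varepsilon)n$ do not depend on $z$.

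Put $\mathcal C_z=(\mathcal C\setminus\mathcal B)\cap\{\Phi=z\}$. These sets are pairwise more than $\delta n$ apart. By (5), the mass of $q_z$ outside $\mathcal C_z$ is at most $\mathcal E/\mathcal N<\varepsilon^4/2$.

Finally, mix every $q_z$ with weight $\varepsilon^4/4$ of the uniform density, making it strictly positive. Round all Fourier coefficients down to a sufficiently fine dyadic grid. Equal coefficients remain equal, the constant coefficient remains one, and positivity persists. The resulting laws $Q_z$ have all the required properties. □

**Proof of Theorem 2.** It suffices to treat sufficiently small $\varepsilon$ and to reach order $(1-5\varepsilon)m$. Rescaling $\varepsilon$ and enlarging $C$ then gives the statement.

Take $n,t,\delta,Q_z,\mathcal C_z$ from Proposition 3, and identify signs with elements of $\mathbb F_2$. Put $N=\lfloor m/n\rfloor$. The $m-nN$ spare coordinates are set to $+1$.

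We use the following classical fact about concatenated codes (Forney, 1966; Zyablov, 1971). There is an absolute $c_0>0$ such that, for each $\varepsilon\in(0,1)$ and all large $N$, some linear code $D\subseteq\mathbb F_2^N$ of dimension at least $(1-\varepsilon)N$ can be constructed, and decoded from $c_0\varepsilon^3N$ errors, in polynomial time.

*Outer encoder.* This layer combines a code with a linear hash, as in Cramer et al. (2015). Let $\mathcal D$ be the space of $t\times N$ binary arrays whose rows lie in $D$. Put $k=\lfloor\varepsilon tN\rfloor$, and let $L:\mathbb F_2^{t\times N}\to\mathbb F_2^k$ be a uniformly random linear map. We require:

$(*)$ for every $a\ne0$ and every $y\in\mathcal D^\perp$, the array $L^\top a+y$ has more than $(1-3\varepsilon)N$ nonzero columns.

Each such array is uniform. Hence $(*)$ fails with probability at most
$$2^k\cdot2^{\varepsilon tN}\cdot2^N2^{-3\varepsilon tN}\le2^{-N}.$$
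Fix an $L$ satisfying $(*)$. Then $L^\top a\notin\mathcal D^\perp$ for $a\ne0$, so $L$ maps $\mathcal D$ onto $\mathbb F_2^k$.

To encode $z$, draw $X$ uniformly from $\{X\in\mathcal D:LX=z\}$. Then draw the $i$th block of $U$ from $Q_{X_i}$, independently for the columns $X_1,\dots,X_N$.

*Unreadability.* Let $y'$ be an array with at most $(1-3\varepsilon)N$ nonzero columns. The mean of $(-1)^{\langle y',X\rangle}$ is zero unless $y'\in L^\top a+\mathcal D^\perp$ for some $a$. In that case $(*)$ forces $a=0$, and the mean is one. So any $(1-3\varepsilon)N$ columns of $X$ have a joint law that does not depend on $z$.

Now let $|I|\le(1-3\varepsilon)(1-\varepsilon)nN$. At most $(1-3\varepsilon)N$ blocks contain more than $(1-\varepsilon)n$ elements of $I$. By unreadability of the inner encoder, $\mathbb E[\chi_I(U)\mid X]$ depends only on the columns belonging to those blocks. Its mean therefore does not depend on $z$. For large $m$ this covers all $|I|\le(1-5\varepsilon)m$.

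*Rate.* We have $k\ge2N\ge m/n$, which gives (ii).

*Decoding.* Assign each received block the label of the nearest inner set. Decode each row of the resulting array in $D$, and apply $L$.

Given $X$, the clean blocks fall outside their sets $\mathcal C_{X_i}$ independently, each with probability at most $\varepsilon^4\le c_0\varepsilon^3/4$. By Hoeffding's inequality, at most $c_0\varepsilon^3N/2$ of them do so, except with probability $e^{-\Omega_\varepsilon(m)}$.

On this event, consider any pattern of at most $c_0\varepsilon^3\delta m/8$ flips. Since $m\le2nN$, at most $c_0\varepsilon^3N/2$ blocks receive more than $\delta n/2$ flips. Every block outside these two exceptional groups is labeled correctly. Each row thus has at most $c_0\varepsilon^3N$ errors, and the decoder returns $z$. Since $\delta=\varepsilon^{8/c}$, this proves (iii).

*Efficiency.* For fixed $\varepsilon$, the inner laws and sets form a table of constant size. The laws are dyadic, so each block is sampled exactly from a constant number of fair bits. The remaining operations are linear algebra over $\mathbb F_2$ and decoding in $D$. This proves (iv). □

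**Proof of Corollary 1.** The lower bound is Theorem 3. For the upper bound, estimate each $U_j$ by the input of larger likelihood. Given $U$, the errors are independent, and each has probability at most $\int\min(w_+,w_-)\le\mathrm{Bh}(W)$. By Hoeffding's inequality, the encoder of Theorem 2 has exponentially small block error whenever $\mathrm{Bh}(W)^{1/C}<\varepsilon\le1/16$. If no such $\varepsilon$ exists, the claimed upper bound is at least one, and it holds because $W$ has positive capacity. □
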